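# A Cube-Root Approximation for Nonnegative Bilinear Packing Problems and Its Optimality under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines, under the randomized exponential time hypothesis (ETH), the best exponent of $m$ in the approximation ratio of a polynomial time algorithm for the bilinear packing problem:

$$
(BP)\quad\begin{cases}\text{maximize}&\phi(x,y)=\sum_{i=1}^m c_ix_i+\sum_{j=1}^n d_jy_j+\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_iy_j\\ \text{subject to}&x\in X=\{x\ge0\mid Ax\le a\},\\ &y\in Y=\{y\ge0\mid By\le b\}.\end{cases}
$$

All data are nonnegative rationals, $a$ and $b$ are positive, and $A$ and $B$ have no zero column. We think of $x$ as the smaller block of variables. An algorithm has *ratio* $R$ if it returns a feasible solution whose expected value is at least $1/R$ of the optimum.

For nonnegative profits, the 0-1 version of BP includes Konno's bilinear knapsack problem [14], its multiple-choice variant, the bilinear assignment problem, and bipartite constraint satisfaction. Konno's algorithm cuts only in $x$ and optimizes $y$ exactly, so it needs at most $2^m$ cuts whatever $n$ is. This suggests asking what guarantee in terms of $m$ remains when only polynomial time is available.

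Earlier ratios were mostly stated in terms of the total number of variables. The exponent is $1/3$ for constraint satisfaction [5], $1/4+\varepsilon$ for densest $k$-subgraph [3], and $2/5+\varepsilon$ for quadratic knapsack [19]. The evidence that the exponent of [3] is optimal rests on average-case conjectures and integrality gaps [6]. Worst-case lower bounds are of a different kind. ETH excludes an almost polynomial ratio for constraint satisfaction [15], and a ratio almost linear in the number of vertices when alphabets are not counted [8]. Low degree tests [2, 18] give polynomial gaps in the size of one side, with small exponents.

The purpose of this paper is to prove the following matching bounds.

* BP has a randomized polynomial time algorithm with ratio $O\big((m\log 2m\,\log^2 2\sigma)^{1/3}\big)$, where $\sigma$ is the largest number of constraints containing one variable. For 0-1 problems with knapsack, multiple-choice knapsack or assignment constraints, the ratio is $O((m\log 2m)^{1/3})$, independently of $n$.
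* Under randomized ETH, no randomized polynomial time algorithm has ratio $O(m^{1/3-\varepsilon})$ for any $\varepsilon>0$. This holds with a single unit-weight knapsack constraint on $x$, multiple-choice constraints on $y$, and $m\le n\le m^{(\log\log m)^{O_\varepsilon(1)}}$.

The lower bound is the main result. It does not cover a single knapsack constraint on $y$, or instances in which $n$ is polynomial in $m$.

The algorithm of Section 2 balances three kinds of solutions, an idea due to Feige, Kortsarz and Peleg [11] and to Charikar, Hajiaghayi and Karloff [5]. Randomized rounding for BP with a diagonal profit matrix was studied in [9]. Sections 3 and 4 give the lower bound. It builds on birthday repetition [1, 15], random subsets of clauses [8], the use of mutual information in [4], and the idea of reducing the alphabet on the projected side [16]. Its central step, Theorem 7, bounds agreement with a large list of local assignments at an arbitrarily small loss in the exponent.

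## 2. Algorithm to Obtain an Approximate Solution

Scale the rows so that $a$ and $b$ consist of ones, and then scale the variables so that each column of $A$ and $B$ has largest entry 1. Now $X$ contains every unit vector $e^i$ and lies in $[0,1]^m$. Write $C=(c_{ij})$ and $\theta=3+\ln 4\sigma$.

Our starting points will be approximate analytic centers, also known as proportionally fair points [13]. Let $J$ be a nonempty subset of $\{1,\dots,m\}$.

**Procedure CTR($J$)** (Centering)

Step 0. Let $z=\sum_{i\in J}e^i/|J|$ and $\eta=1/(4|J|)$.

Step 1. Find a vertex $x$ of $X$ maximizing $\sum_{i\in J}x_i/z_i$.

Step 2. If the maximum is at most $2|J|$, return $z^J=z$. Otherwise replace $z$ by $(1-\eta)z+\eta x$ and go to Step 1.

**Lemma 1.** CTR($J$) returns in polynomial time a point $z^J\in X$ such that

$$\sum_{i\in J}x_i/z^J_i\le2|J|\qquad\text{for all }x\in X.\tag{2.1}$$

Proof: The product $\prod_{i\in J}z_i$ starts at $|J|^{-|J|}$ and never exceeds 1. Each replacement multiplies it by

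$$\prod_{i\in J}(1-\eta+\eta x_i/z_i)\ge(1-\eta)^{|J|}\Big(1+\eta\sum_{i\in J}x_i/z_i\Big)\ge\frac34\cdot\frac32.$$

Hence there are $O(|J|\log|J|)$ replacements, each adding polynomially many bits to $z$. ||

The next procedure handles solutions in which each $y_j$ earns its profit from a single $x_i$.

**Procedure STAR**

Step 0. Solve the following linear program in $\xi\in X$ and $u^1,\dots,u^m\in R^n_+$:

$$\Sigma=\max\Big\{\sum_{i,j}c_{ij}u^i_j\ \Big|\ Bu^i\le\xi_ib\ \ \forall i,\quad B\sum_iu^i\le b\Big\}.\tag{2.2}$$

Step 1. Choose independent 0-1 variables $\tilde x_i$ with means $\xi_i$, and let $\tilde y=\sum_{i:\tilde x_i=1}u^i/\xi_i$.

Step 2. Call a row overloaded if its left hand side at $(\tilde x,\tilde y)$ exceeds $\theta$. Set to zero every variable occurring in an overloaded row, divide both vectors by $\theta$, and return them.

**Lemma 2.** STAR returns a feasible solution of expected value at least $\Sigma/(2\theta^2)$. Moreover,

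$$\sum_jy_j\max_i c_{ij}x_i\le\Sigma\qquad\text{for all }x\in X,\ y\in Y.\tag{2.3}$$

Proof: Feasibility is clear. Condition on $\tilde x_i=1$. Each left hand side is then at most $1+\zeta$, where $\zeta$ is a sum of independent $[0,1]$-valued variables and $E\zeta\le1$. Since $Ee^\zeta\le e^{e-1}<e^2$, a row is overloaded with probability at most $e^{3-\theta}=1/(4\sigma)$. At most $2\sigma$ rows contain $x_i$ or $y_j$, so both survive with probability at least $1/2$. The output therefore satisfies $E[x_iy_j]\ge u^i_j/(2\theta^2)$.

For (2.3), take $\xi=x$. For each $j$, put $u^i_j=x_iy_j$ for one $i$ attaining the maximum and $u^i_j=0$ for the others. This is feasible in (2.2), because $x_i\le1$. ||

**Algorithm MS** (Multiple Starts)

Step 0. Let $z$ be the output of CTR($\{1,\dots,m\}$).

Step 1. For each $j$, arrange the indices $i$ in nonincreasing order of $c_{ij}z_i$, and execute CTR($J$) for every nonempty prefix $J$ of this order.

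Step 2. Pair each point $z^J$, including $z$, with a maximizer of $\phi(z^J,\cdot)$ over $Y$.

Step 3. Return the best among these pairs, the output of STAR, and a maximizer of the linear part of $\phi$.

Step 2 is one step of alternate mountain climbing [14] from each of at most $mn$ starting points.

**Theorem 3.** MS runs in polynomial time and has ratio $12(\theta^2m\log_22m)^{1/3}$ for BP.

Proof: The running time follows from Lemma 1. The linear part is maximized exactly, so it suffices to prove the ratio with 11 in place of 12 against the maximum of $x^TCy$. We may assume that this maximum is 1, attained at $(x^*,y^*)$.

Let $V$ be the largest value of $(z^J)^TCy$ over the starting points and $y\in Y$. By Lemma 2, the expected output has value at least

$$M=\max\{V,\ \Sigma/(2\theta^2)\}>0.$$

Put $w_i=x_i^*(Cy^*)_i$, so that $\sum_iw_i=1$, and let

$$G=\{i\mid w_i\ge1/(4m),\ \ x_i^*\le8m\,w_iz_i\}.$$

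The indices violating the first condition have total weight at most $1/4$. By (2.1), so do those violating the second. Hence $\sum_{i\in G}w_i\ge1/2$.

Let $\omega(J)=\sum_{i\in J\cap G}\sqrt{w_i}$. For every prefix $J$ of Step 1, the Cauchy–Schwarz inequality gives

$$\omega(J)^2\le\Big(\sum_{i\in J}x_i^*/z_i^J\Big)\Big(\sum_{i\in J}z_i^J(Cy^*)_i\Big)\le2|J|V.\tag{2.4}$$

Fix $j$ and $\lambda>0$, and let $J_i$ be the prefix ending at $i$. Call $i\in G$ *heavy* if $\sqrt{w_i}\ge\omega(J_i)/\lambda$, and *light* otherwise.

If $\lambda<1$, no index is heavy. If $\lambda\ge1$, then $\omega(J_i)$ grows by a factor of at least $1+1/\lambda\ge2^{1/\lambda}$ from one heavy index to the next, while staying between $1/(2\sqrt m)$ and $\sqrt m$. In either case there are at most $2\lambda\log_22m$ heavy indices, so

$$\sum_{i\text{ heavy}}c_{ij}x_i^*\le2\lambda(\log_22m)\max_ic_{ij}x_i^*.\tag{2.5}$$

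By (2.4), the light indices in a prefix $J$ have total weight at most $\omega(J)^2/\lambda\le2|J|V/\lambda$. Each set $J(\tau)=\{i\mid c_{ij}z_i>\tau\}$ is a prefix. Thus

$$\sum_{i\text{ light}}c_{ij}x_i^*\le8m\sum_{i\text{ light}}c_{ij}z_iw_i\le\frac{16mV}{\lambda}\int_0^\infty|J(\tau)|\,d\tau=\frac{16mV}{\lambda}\sum_ic_{ij}z_i.\tag{2.6}$$

Multiply (2.5) and (2.6) by $y_j^*$ and sum over $j$. Using (2.3), we get

$$\frac12\le2\lambda(\log_22m)\Sigma+\frac{16mV^2}{\lambda}.$$

Taking $\lambda=64mM^2$ yields $1\le1024\,\theta^2m(\log_22m)M^3$. Since $1024<11^3$, the theorem follows. ||

**Corollary 4.** Let the profits be nonnegative, and let each block of 0-1 variables be subject to a knapsack, multiple-choice knapsack (at most one item per group) or assignment constraint. Then ratio $O((m\log2m)^{1/3})$ is attainable in randomized polynomial time.

Proof: Delete the items exceeding their capacity and apply MS to the linear relaxations, for which $\sigma\le2$. Then round $x$ with $y$ fixed, and $y$ with $x$ fixed.

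Each rounding keeps at least half the value. The assignment polytope is integral, and a partial assignment can be completed without loss. In the other two cases, a fractional optimal vertex lies on an edge of a product of simplices. One endpoint of this edge is feasible, and the other contains at most one new item. Take the better of the feasible endpoint and that item. ||

## 3. Points and Lines from a Boolean Formula

Randomized ETH asserts that, for some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\varepsilon_0v})$. By the sparsification lemma [12], it also excludes time $2^{o(v)}$ for formulas with $v$ clauses.

We use Dinur's PCP theorem [7], followed by the standard reduction of occurrences [17]. There are constants $\gamma>0$ and $\Delta$ and a polynomial time transformation with the following properties.

* A 3-CNF formula with $v$ clauses becomes a 3-CNF formula $\Phi$ with $\nu\le v(\log v)^{O(1)}$ clauses, in which each variable occurs in at most $\Delta$ clauses.
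* If the original formula is satisfiable, so is $\Phi$.
* Otherwise every assignment violates at least $\gamma\nu$ clauses of $\Phi$. In this case we call $\Phi$ *far*.

Let $L=\lceil\log_2\nu\rceil^{c}$ for a sufficiently large integer constant $c\ge2$. Under randomized ETH, satisfiable and far formulas cannot be distinguished in randomized time $2^{O(\nu/L)}$.

Fix $\delta\le1/5$ with $1/\delta$ a positive integer. All asymptotic notation below refers to $\nu\to\infty$ with $\delta$ fixed. Put

$$
\begin{gathered}
\alpha=L^{-4/\delta},\qquad g=L^5/\alpha,\qquad t=\Big\lfloor\frac{\alpha\nu}{Lg}\Big\rfloor,\\
s=t/\alpha,\qquad N=s/\alpha,\qquad q=\alpha^{-t},\qquad r=\lceil q^{4\delta}\rceil.
\end{gathered}\tag{3.1}
$$

The numbers $g$, $1/\alpha$ and $\nu/t$ are polylogarithmic in $\nu$. We shall use

$$sg\sim\nu/L,\qquad L^3s\le N\le\nu,\qquad\nu2^t=q^{o(1)},\qquad\ln q=o(Lt).\tag{3.2}$$

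Define three kinds of objects.

* There are $N$ *blocks*. Each is an independent uniform random $g$-tuple of clauses.
* There are $q^2$ *points*. Each is an independent uniform random $t$-tuple of blocks.
* The *lines* are all $\ell=\binom Ns$ sets of $s$ blocks.

Blocks and points are identified by their indices, even if their tuples coincide. A point *lies on* a line if all its entries belong to that line. For a given line, this has probability $\alpha^t=1/q$.

A *label* of a block, point or line is a truth assignment to the variables of its clauses which satisfies all of these clauses. A label of a line *induces* labels of its blocks and points by restriction. Two labeled blocks *conflict* if they disagree on a variable.

**Lemma 5.** Let $\beta=\gamma/16$. With probability $1-o(1)$, the following hold.

(i) For every set $D$ of clauses, at most $\nu/(\beta^2g)$ blocks have less than a fraction $|D|/\nu-\beta$ of their positions in $D$.

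(ii) Among the $2g$ positions of any two distinct blocks, at most 7 pairs hold clauses with a common variable.

(iii) Every line has between $q/2$ and $2q$ points.

(iv) For every line $S$ and every $U\subset S$ with $|U|\le L^4t$, at most $q^{3\delta}$ points on $S$ have $(1-\delta)t$ or more entries in $U$.

The proof is in Appendix A-1. For the rest of this section, assume that (i)–(iv) hold and that $\nu$ is large.

**Lemma 6.** Let $\Phi$ be far. Let $\mu$ and $\mu'$ be distributions on labeled blocks, under each of which every block has total probability at most $\eta=o(g/\nu)$. Then independent samples from $\mu$ and $\mu'$ conflict with probability at least $\gamma g^2/(3000\nu)$.

Proof: Sample from $\mu$ and choose a uniform position in the block. This gives a clause together with one of its at most 7 satisfying assignments. Let $D$ be the set of clauses having probability less than $1/(2\nu)$. By (i),

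$$\frac{|D|}{2\nu}\ge\Pr[D]\ge\frac{|D|}\nu-\beta-\frac{\eta\nu}{\beta^2g}\ge\frac{|D|}\nu-2\beta.$$

Hence $|D|\le\gamma\nu/4$. The same holds for the set $D'$ defined from $\mu'$.

Call the clauses outside $D\cup D'$ *common*. Every common clause $\kappa$ has a satisfying assignment $\tau(\kappa)$ such that the pair $(\kappa,\tau(\kappa))$ has probability at least $1/(14\nu)$ under $\mu$. Define $\tau'(\kappa)$ likewise from $\mu'$.

Give each variable of a common clause the value it has in $\tau'(\kappa')$, for some common $\kappa'$ containing it, and set the other variables arbitrarily. This assignment violates at least $\gamma\nu/2$ common clauses. For each violated common $\kappa$, the assignment $\tau(\kappa)$ must disagree with some $\tau'(\kappa')$. So, for independent samples from $\mu$ and $\mu'$, the expected number of disagreeing pairs of positions is at least

$$g^2\cdot\frac{\gamma\nu}2\cdot\frac1{(14\nu)^2}=\frac{\gamma g^2}{392\nu}.$$

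The two samples use the same block with probability at most $\eta$. By (ii), there are then at most $g+14$ disagreeing pairs, so this case contributes $o(g^2/\nu)$. Otherwise there are at most 7 such pairs. The lemma follows from $7\cdot392<3000$. ||

The next theorem says that, for a far formula, even a list with $2q$ labels per point on average accounts for only a tiny part of a typical line.

**Theorem 7.** Let $\Phi$ be far, and let $W$ be a set of at most $2q^3$ labeled points. Then fewer than $\ell/q$ lines have a label inducing $r$ or more members of $W$.

Proof: Suppose that at least $\ell/q$ lines have such a label. For each of them, fix the label and $r$ members of $W$ induced by it. These members have distinct underlying points.

Choose one of these lines $S$ uniformly, and choose $P$ and $P'$ independently and uniformly from its $r$ members. Let $h=\lfloor t/L\rfloor$, and note that

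$$t^h\le s^h\le2^t.\tag{3.3}$$

Choose $i_1,\dots,i_h,i'_1,\dots,i'_h$ uniformly from $\{1,\dots,t\}$, independently of each other and of $(S,P,P')$. Let $Z_j$ be the labeled block at entry $i_j$ of $P$, and let $Z'_j$ be the one at entry $i'_j$ of $P'$. No two of these conflict, since all are induced by the label of $S$.

Given $P$, the two sequences are independent. The chain rule for mutual information, with natural logarithms, therefore gives

$$\sum_{j,j'=1}^hI(Z_j;Z'_{j'}\mid Z_{<j},Z'_{<j'})=I(Z_{\le h};Z'_{\le h})\le H(P)\le\ln|W|\le Lt.$$

Fix $j,j'$ for which the summand is least. Write $Z=Z_j$, $Z'=Z'_{j'}$ and $F=(Z_{<j},Z'_{<j'})$. By (3.1),

$$I(Z;Z'\mid F)\le\frac{Lt}{h^2}\sim\frac{L^3}t\sim\frac{g^2}{L\nu}.\tag{3.4}$$

We shall contradict this by means of Lemma 6. For each possible value of $F$, let $U(F)$ consist of the $L^3s$ blocks most likely to underlie $Z$, given that value. We claim that

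$$\Pr[\,P\text{ has at least }\delta t\text{ entries outside }U(F)\,]=1-o(1).\tag{3.5}$$

First, consider a fixed set $U$ of $L^3s$ blocks. The fraction of all lines containing at least $L^4t$ blocks of $U$ is at most

$$\binom{L^3s}{L^4t}\alpha^{L^4t}\le(e/L)^{L^4t}\le2^{-L^4t}.$$

Now $F$ is determined by $P$, $P'$ and the sampled indices, so it has at most $|W|^2t^{2h}=2^{o(Lt)}$ values. Also, $S$ is uniform on at least a fraction $1/q$ of all lines. Thus, except with probability $q\,2^{o(Lt)}2^{-L^4t}=o(1)$,

$$|S\cap U(F)|\le L^4t\quad\text{for every possible value of }F.\tag{3.6}$$

Next, fix $S$ satisfying (3.6), and fix $P'$ and all the sampled indices. Then $P$ is still uniform on $r$ choices. The label of $S$ is fixed, so $F$ is now determined by the underlying blocks of $Z_1,\dots,Z_{j-1}$. By (3.3), it takes at most $2^t$ values as $P$ varies.

For each of these values, apply (iv) to $S\cap U(F)$. At most $q^{3\delta}$ choices of $P$ have $(1-\delta)t$ or more entries in $U(F)$. The event in (3.5) thus fails with conditional probability at most $2^tq^{3\delta}/r=o(1)$. This proves (3.5).

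The index $i_j$ is independent of $(P,F)$. Hence (3.5) and Markov's inequality show that, with probability $1-o(1)$ over $F$,

$$\Pr[\text{the block of }Z\text{ is outside }U(F)\mid F]\ge\delta/2.\tag{3.7}$$

By symmetry, the same holds for $Z'$ and the corresponding set $U'(F)$. Fix a value of $F$ for which both inequalities hold.

Every block outside $U(F)$ has conditional probability at most $1/(L^3s)$. After further conditioning on the event in (3.7), every block has probability at most

$$\frac2{\delta L^3s}=O\Big(\frac g{L^2\nu}\Big).$$

Lemma 6 applies to this distribution and its counterpart for $Z'$. Therefore independent samples from the conditional laws of $Z$ and $Z'$ given $F$ conflict with probability

$$p\ge\frac{\delta^2}4\cdot\frac{\gamma g^2}{3000\nu}.$$

Under their joint conditional law they never conflict. The relative entropy of the joint law with respect to the product law is consequently at least $-\ln(1-p)\ge p$. Averaging over $F$ gives $I(Z;Z'\mid F)=\Omega(g^2/\nu)$, contrary to (3.4). ||

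## 4. Lower Bound for Two Special Classes of 0-1 Bilinear Problems

Introduce a variable $y_j$ for every labeled line, with the multiple-choice constraints

$$\sum_{j\text{ a label of }S}y_j\le1\qquad\text{for every line }S.\tag{4.1}$$

The other block will have only $m=q^3$ variables. We attach them to labeled points by a random map $\psi$ into $\{1,\dots,m\}$, whose values are independent. There are two versions.

(K) The only constraint on the 0-1 vector $x$ is $\sum_ix_i\le q^2$. Each value of $\psi$ is uniform on $\{1,\dots,m\}$.

(M) The variables $x_i$ form $q^2$ groups of size $q$, one for each point, and each group has sum at most 1. The value of $\psi$ at a labeled point is uniform on the group of that point.

In either version, let $c_i=d_j=0$. Let $c_{ij}$ be the number of labeled points $P$ which are induced by the labeled line $j$ and have $\psi(P)=i$. We say that a 0-1 vector $x$ *selects* $P$ if $x_{\psi(P)}=1$. A chosen labeled line thus earns the number of selected labeled points that it induces.

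There are at most $N^s8^{sg}\le2^{4\nu/L}$ labeled lines. Add one more multiple-choice group of $m$ variables $y_j$ with zero profit. Then

$$m\le n\le2^{5\nu/L},\tag{4.2}$$

and the problem can be constructed in randomized time $2^{O(\nu/L)}$.

**Lemma 8.** Assume (iii). With probability $1-o(1)$ over $\psi$, the following holds for every feasible 0-1 vector $x$ and every list of $q^2$ labeled lines: $x$ selects fewer than $q^2r$ distinct labeled points induced by these lines.

The proof is in Appendix A-2.

**Theorem 9.** Suppose that $\nu$ is large and that the conclusions of Lemmas 5 and 8 hold. In both versions, the optimal value is at least $\ell q/2$ if $\Phi$ is satisfiable, and at most $\ell(2r+2)$ if $\Phi$ is far.

Proof: A satisfying assignment labels every line and every point. Choose these labeled lines, and put $x_i=1$ exactly on the images of these labeled points. This is feasible in both versions, and each line earns at least $q/2$ by (iii).

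Now let $\Phi$ be far, and let $(x,y)$ be a feasible 0-1 solution. Start with $W=\emptyset$. As long as some chosen labeled line induces at least $r$ selected labeled points outside $W$, add them to $W$. By Lemma 8, this stops in fewer than $q^2$ steps. Each step adds at most $2q$ members, so $|W|\le2q^3$.

At the end, every line earns less than $r$ from outside $W$. By Theorem 7, all but $\ell/q$ lines also earn less than $r$ from $W$. The remaining lines earn at most $2q$ each. Therefore

$$\phi(x,y)\le2r\ell+2q\cdot\ell/q=\ell(2r+2).$$

||

We can now prove the main result.

**Theorem 10.** Assume randomized ETH, and let $\varepsilon>0$. No randomized polynomial time algorithm has ratio $O(m^{1/3-\varepsilon})$ for BP or for its 0-1 version. This remains true under all of the following restrictions together:

* the objective is $x^TCy$ with $C$ nonnegative and integral;
* $y$ has only multiple-choice constraints;
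* $x\in[0,1]^m$ has a single unit-weight knapsack constraint, or alternatively only multiple-choice constraints;
* $m\le n\le m^{(\log\log m)^{O_\varepsilon(1)}}$.

Proof: Choose $\delta$ with $4\delta<3\varepsilon$, and construct either version above. Both polytopes are integral, and a bilinear function attains its maximum at a pair of vertices. So Theorem 9 also holds for continuous variables.

By (3.1) and (3.2), $t\le\log_2m\le\nu$, whence $\log\log m=\Theta(\log\nu)$. By (4.2),

$$\frac{\log n}{\log m}=O\Big(\frac\nu{Lt}\Big)=(\log\log m)^{O_\varepsilon(1)}.$$

Thus all the restrictions hold.

Suppose that an algorithm has ratio $R=O(m^{1/3-\varepsilon})=O(q^{1-3\varepsilon})$. Its output never exceeds the optimum, so one run reaches $1/(2R)$ of the optimum with probability at least $1/(2R)$. Run it $O(m)$ times and keep the best solution.

With probability $1-o(1)$, Theorem 9 applies. If $\Phi$ is satisfiable, the value found is then, with probability at least $0.9$, no less than

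$$\frac{\ell q}{4R}=\Omega(\ell q^{3\varepsilon})>\ell(2r+2).$$

If $\Phi$ is far, no solution has value greater than $\ell(2r+2)$. We have distinguished the two cases in randomized time $2^{O(\nu/L)}$, contrary to the hypothesis. ||

We close with three remarks. First, Theorem 3, Corollary 4 and Theorem 10 show that, under randomized ETH, the best exponent of $m$ is exactly $1/3$ for two classes. One is BP with $\sigma$ bounded by any constant at least 2. The other is the bilinear multiple-choice knapsack problem with nonnegative profits.

Second, version (M) is a projection game whose projected side has $q^2$ vertices and $q$ symbols. Under the same hypothesis, the proof shows that for every $\varepsilon>0$ no polynomial time algorithm distinguishes value 1 from value at most $q^{-1+\varepsilon}$ in such games. A random choice of symbols already gives value $1/q$.

Third, the proof of Theorem 9 needs (4.1). With a single knapsack constraint on $y$, a solution could choose many nearly identical labels of one line. For the problem with two plain knapsack constraints we have therefore proved only the upper bound, and its exact exponent is left open.

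## Appendix

We use the Chernoff–Hoeffding bounds (see [10]). In particular, a sum $\zeta$ of independent 0-1 variables satisfies

$$\Pr[\zeta\ge k]\le2^{-k}\qquad\text{whenever }k\ge6E\zeta.\tag{A.1}$$

### A-1. Proof of Lemma 5

(i) Fix $D$. By Hoeffding's inequality, each block has too few positions in $D$ with probability at most $e^{-2\beta^2g}$, independently of the others. Let $k=\lceil\nu/(\beta^2g)\rceil$. Since $N\le e^{\beta^2g}$, the probability of $k$ such blocks is at most $(Ne^{-2\beta^2g})^k\le e^{-\nu}$. There are $2^\nu$ sets $D$.

(ii) Reveal the $2g$ positions of two blocks in order. Say that a position *collides* if its clause shares a variable with an earlier one. Given the past, this has probability at most $6\Delta g/\nu$. Three or more collisions therefore occur with probability at most

$$(2g)^3(6\Delta g/\nu)^3=o(N^{-2}).$$

So we may assume that every pair of blocks has at most two collisions. The noncolliding clauses are pairwise disjoint in their variables, and hence a colliding clause meets at most three of them. This gives at most $3+3+1$ pairs.

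(iii) The number of points on a fixed line is binomial with mean $q$. It lies outside $[q/2,2q]$ with probability at most $2e^{-q/8}$. There are at most $2^N$ lines, and $N=q^{o(1)}$.

(iv) Fix $S$ and $U$. We have $|U|/s\le L^4\alpha=\alpha^{1-\delta}$. The expected number of points in question is thus at most

$$q^2\alpha^t\cdot2^t\alpha^{(1-\delta)^2t}\le2^tq^{2\delta}\le q^{3\delta}/6.$$

By (A.1), the assertion fails for this pair with probability at most $2^{-q^{3\delta}}$. There are at most $3^N$ pairs $(S,U)$. ||

### A-2. Proof of Lemma 8

Fix $x$ and the list. By (iii), the list induces at most $2q^3$ distinct labeled points. In either version, they are selected independently, each with probability at most $1/q$. The expected number selected is at most $2q^2$. By (A.1), the number reaches $q^2r$ with probability at most $2^{-q^2r}$.

There are at most $(m+1)^{q^2}$ feasible 0-1 vectors $x$ and at most $n^{q^2}$ lists. By (3.2) and (4.2), $\log_2((m+1)n)=o(r)$. The union bound completes the proof. ||

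---

**Key words:** bilinear programming, multiple-choice knapsack problem, approximation algorithm, hardness of approximation, projection game

**Abstract.** We consider maximizing a bilinear function with nonnegative coefficients over two separate packing systems, the smaller of which has $m$ variables. A randomized polynomial time algorithm has ratio $O((m\log2m)^{1/3})$ whenever each variable occurs in a bounded number of constraints. The same ratio holds for 0-1 variables under knapsack, multiple-choice knapsack and assignment constraints. Under the randomized exponential time hypothesis, the exponent $1/3$ cannot be improved. The lower bound holds with one unit-weight knapsack constraint on the smaller block, multiple-choice constraints on the larger block, and $m^{(\log\log m)^{O(1)}}$ variables in all.
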